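# How Many Subpopulations Can Change at Once? Polynomial Bounds for Inferring Population Histories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Koehler, Moitra, Mossel and Ramnarayan proved that learning the sizes of $k$ subpopulations from pairwise coalescence times can take exponentially many samples in $k$. In their hard instances the subpopulations stay apart forever. We ask whether the barrier persists when they have a common ancestor. It does not, provided that merges, splits and size changes happen one at a time. Under inverse-polynomial nondegeneracy conditions, the whole history can then be recovered from unlabeled pairs in polynomial time. The exponent of the sample complexity is set by the number of subpopulations involved in a single event, and we determine the sample complexity up to a logarithmic factor when the parameters are polynomially related. The same number of samples suffices if only mutation counts are observed, once loci exceed a critical length. Exponential lower bounds return if many sizes change simultaneously, or if loci are much shorter than this length.

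## 1 Introduction

### 1.1 Background: an exponential barrier

The time at which two lineages find a common ancestor depends on the populations that they pass through. Methods such as that of Li and Durbin [9] use this dependence to estimate past population sizes.

Kim, Koehler, Moitra, Mossel and Ramnarayan [8] studied the limits of this approach for a subdivided population. During a period with $k$ isolated subpopulations, the coalescence time follows a mixture of $k$ exponentials whose rates are the inverse sizes. They showed that learning $\Delta$-separated rates can require $\Delta^{-\Omega(k)}$ samples, and that the cost stays exponential in $k$ even for evenly spread rates. They also gave a reconstruction algorithm with exponential sample complexity.

### 1.2 Our setting: subpopulations with a common ancestor

The model of [8] allows subpopulations to merge, but in the histories used for the lower bounds they never do. Real subpopulations share an ancestor. This raises a question: *is reconstruction still exponentially hard if the $k$ subpopulations are the leaves of a tree?*

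One might expect it to be harder. The most recent period still contains a mixture of $k$ exponentials, and the topology, merge times and ancestral sizes are further unknowns.

However, the mixtures just before and just after a merge share all but three of their terms. Their difference is an exponential sum with three terms, whatever $k$ is. We can therefore learn each subpopulation at the moment it disappears, without ever decomposing a large mixture. This paper determines what that costs and when it fails.

### 1.3 Modeling Assumptions

As in [8], individuals are haploid, loci are independent, sizes are piecewise constant, and there is no migration between events. The data do not say which subpopulations the sampled individuals came from.

#### 1.3.1 Histories and events

Time runs into the past. A *history* has finitely many subpopulations. Each subpopulation $e$ lives for an interval of time and has constant size $1/\lambda_e$. We scale time so that every *rate* $\lambda_e$ lies in $(0,1]$.

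At an *event*, some subpopulations end and others begin. Each lineage in an ending subpopulation moves independently, with prescribed probabilities, to one of the new ones. The *width* of the event is the total number of subpopulations that end or begin. A binary merge or split has width $3$. A simultaneous change of $j$ sizes has width $2j$. Sizes need not add up at a merge or split.

Two lineages start independently among the present-day subpopulations, according to unknown *sampling weights*. While both are in $e$, they coalesce at rate $\lambda_e$. A sample is an independent copy of their coalescence time $T\in(0,\infty]$.

During the lifetime of $e$, define its *amplitude* by
$$w_e(t)=\lambda_e\Pr(T>t\text{ and both lineages are in }e\text{ at time }t).$$
No lineage enters or leaves $e$ in this interval, so $w_e(t)=c_ee^{-\lambda_et}$ for a constant $c_e\ge0$. We extend $w_e$ to all $t$ by this formula. The density $f$ of $T$ is the sum of the amplitudes of the living subpopulations. In particular, $f\le1$.

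**Definition 1.** Let $r\ge2$, let $\gamma,\Delta,p\in(0,1]$, and let $b\ge1$. A history is *$(r,\gamma,\Delta,p)$-regular* on a window $[a,b]$ if:

1. Every event in the window has width at most $r$.
2. The times of these events are at least $\gamma$ from each other and from $a$ and $b$.
3. Any two subpopulations whose closed lifetimes meet in the window have rates differing by at least $\Delta$.
4. If $e$ ends or begins at an event at time $s\in[a,b]$, then $w_e(s)\ge p$.

An *$\varepsilon$-reconstruction* lists the events in the window, with times correct to within $\gamma/8$. It lists the subpopulations taking part in them, with rates correct to within $\varepsilon\Delta/8$. It also states correctly which subpopulations end and begin at each event.

### 1.4 Our Results

- *(Main Result)* A regular history can be reconstructed from
$$\left(p^{-2}\gamma^{-(4r-1)}\Delta^{-(4r-2)}\right)^{1+o(1)}$$
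samples, up to a logarithm of the window length. The number of subpopulations does not appear in this bound. In particular, nondegenerate population trees with $k$ leaves can be learned from $\mathrm{poly}(k)$ samples. (Section 2.2, with details in Appendix A.)

- The same bound holds for mutation counts, provided that loci have scaled length at least $\gamma^{-2}$ times a logarithm, on windows of bounded depth. (Section 2.3, with details in Appendix B.)

- All three exponents are optimal for every $r\ge3$. For binary events and polynomially related parameters, the sample complexity is $p^{-2}\gamma^{-11}\Delta^{-10}$ up to one logarithmic factor. (Section 2.4, with details in Appendix C.)

- A common ancestor alone is not enough. Two events at which all sizes change restore an exponential lower bound. So do short loci, and the threshold $\gamma^{-2}$ is sharp up to logarithmic factors. (Section 2.4, with details in Appendix C.)

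**Discussion of Results.** For subpopulations that eventually merge, the exponential cost is governed by how many change together. The polynomials have high degree, so our results do not dispute the practical warning of [8] about seven or eight human subpopulations. They also rely on abrupt events and constant sizes. If sizes may vary arbitrarily, pairwise data cannot distinguish structure from size change [10].

### 1.5 Related works

The closest work is [8]. Its algorithm fits a mixture in each period and then matches subpopulations across periods. Ours subtracts first and then fits. Improving the mixture step alone cannot remove the exponential cost: sharp rates for finite mixtures have exponents linear in the number of components [3, 5, 14]. We know of no earlier polynomial bound for reconstructing histories with many subpopulations from unlabeled pairs.

For a single population, lower bounds appear in [6, 7]. With labeled samples, Mossel and Roch reconstruct species trees from coalescence times [11] and study the trade-off between the number and length of loci [12].

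Several of our tools are known. One-sided kernel estimates of jumps in derivatives go back at least to Müller [13]. Goldenshluger, Tsybakov and Zeevi [4] showed that analytic backgrounds permit nearly parametric change-point estimation. Prony systems are used to recover jumps in [2]. Lemma A.1 is an elementary form of known stability bounds for sparse moment problems [1, 14]. Batenkov, Goldman and Yomdin [1] also replace the total number of nodes in the exponent by a smaller number, the size of a cluster, assuming that the other nodes are well separated. Here all the rates may lie in one cluster. Our lower bounds use moment matching, as in [5, 8, 14]. The additional difficulty is to realize the matched measures as jumps of valid histories.

## 2 Theoretical Discussion

### 2.1 From events to sparse exponential sums

Let $s_1<\dots<s_I$ be the event times in the window, and put $s_0=a$ and $s_{I+1}=b$. *Period $j$* is the interval $(s_j,s_{j+1})$. Let $g_j$ be the sum of the amplitudes of the subpopulations alive in period $j$, regarded as a function on the whole line.

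A subpopulation that takes no part in event $j$ contributes the same term to $g_{j-1}$ and $g_j$. Hence, for every $t$ and $n$,
$$(-1)^n(g_j-g_{j-1})^{(n)}(t)=\int x^n\,d\nu_{j,t}(x),\tag{1}$$
where
$$\nu_{j,t}=\sum_{e\text{ begins at }s_j}w_e(t)\,\delta_{\lambda_e}-\sum_{e\text{ ends at }s_j}w_e(t)\,\delta_{\lambda_e}.$$
This signed measure has at most $r$ atoms. Their positions give the sizes, and their signs tell which subpopulations begin and which end.

### 2.2 Guaranteed recovery of the history

**Theorem 2.1.** *For each $r\ge2$ there is a constant $C$ with the following property. Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. Put $\zeta=\varepsilon p(\gamma\Delta)^{2r-1}$, and let $d\ge2r$ be an integer with $(C\gamma)^d/d!\le\zeta$. Given these parameters and*
$$N\ge\frac{C^{3d}\log(b/\gamma\delta)}{\varepsilon^2p^2\gamma^{4r-1}\Delta^{4r-2}}$$
*samples from a history that is $(r,\gamma,\Delta,p)$-regular on $[a,b]$, an algorithm outputs an $\varepsilon$-reconstruction with probability at least $1-\delta$. For fixed $r$, it runs in time polynomial in $N$ and $b$.*

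**Remark 1.** As $\zeta\to0$, one can take $d=O(\log(1/\zeta)/\log\log(1/\zeta))$, so that $C^{3d}=\zeta^{-o(1)}$. If $\zeta$ is at least a fixed power of $\gamma$, then $d$ can be a constant. The algorithm is not told the number of subpopulations or the number of events.

**Corollary 2.2.** *Fix $A\ge1$. Suppose that $k\ge2$ present-day subpopulations merge into one through events of width at most $3$, all before time $A\log k$. Suppose that the following are all at least $k^{-A}$:*

- *the first event time and the gaps between event times;*
- *the rates, and the rate differences in condition 3;*
- *the probability that a lineage visits any given subpopulation.*

*Then $k^{O(A)}$ samples and time suffice to recover the entire graph of subpopulations and events with probability $1-1/k$. Times are recovered to within $k^{-A}$, and sizes to relative error $k^{-A}$.*

*Proof.* The lineages move independently until they coalesce, which happens at rate at most $1$. So every amplitude in condition 4 is at least $k^{-A}\cdot k^{-2A}\cdot e^{-A\log k}=k^{-4A}$. Every subpopulation takes part in an event. Apply Theorem 2.1 on $[0,A\log k+1]$ with $\varepsilon=\gamma=\Delta=k^{-A}$. ∎

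### 2.3 Recovery from mutation counts

Coalescence times are not observed directly, and errors in them smooth out the jumps of $f$. In the infinite-sites model, one observes the number of differences between two sequences,
$$X\sim\mathrm{Poisson}(\ell T).$$
Here the *scaled length* $\ell$ is twice the mutation rate of the locus, and is assumed known. We set $X=\infty$ if $T=\infty$.

**Theorem 2.3.** *Theorem 2.1 remains true with samples of $X$ in place of samples of $T$, provided that $\ell\ge Cb\,\gamma^{-2}\log(C^d/\zeta)$.*

Thus the required length depends only logarithmically on $\Delta$, $p$ and $\varepsilon$.

### 2.4 Information-theoretic lower bounds

Call two histories *confusable from $N$ samples* if they have no common $1$-reconstruction and the laws of $N$ samples from them are within total variation distance $1/4$. Every algorithm then fails on one of them with probability at least $3/8$.

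**Theorem 2.4.** *Fix $r\ge3$ and $A\ge1$. There are constants $b,c>0$ such that the following holds. Suppose that $\mu=\max(p,\gamma,\Delta)\le c$ and $\min(p,\gamma,\Delta)\ge\mu^A$. Then there are two histories, $(r,\gamma,\Delta,p)$-regular on $[0,b]$, that are confusable from any*
$$N\le\frac{c}{p^2\gamma^{4r-1}\Delta^{4r-2}}$$
*samples of $T$. Each has $O(Ar^2)$ subpopulations, and each event merges $r-1$ subpopulations into one.*

**Remark 2.** In this range $d$ is constant, so Theorem 2.1 is optimal up to a factor $O(\log(1/\gamma))$. The worst case is already reached with a bounded number of subpopulations. These two histories do not merge completely, and we do not claim that the same exponents are optimal for the subclass that does.

The next theorem concerns histories that do merge completely.

**Theorem 2.5.** *There is an absolute constant $c>0$ such that the following holds. Let $k$ be even and $p=1/(600k^2)$. In each case below there are two histories in which $k$ present-day subpopulations merge into one by time $4$.*

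*(a) (Simultaneous changes.) If $k^2\Delta\le1/20$, the histories are $(2k,1/k,\Delta,p)$-regular on $[0,5]$, and they are confusable from any $N\le c\,(2k^2\Delta)^{-k/2}$ samples of $T$. Only two of their events have width greater than $3$.*

*(b) (Short loci.) If $\ell\ge1$ and $k^2(\Delta+\gamma\sqrt\ell)\le1/20$, the histories are $(3,\gamma,\Delta,p)$-regular on $[0,5]$, and they are confusable from any $N\le c\,\big(2k^2(\Delta+\gamma\sqrt\ell)\big)^{-k/2}$ samples of $X$.*

**Remark 3.** Consider $(3,\gamma,\gamma,\gamma)$-regular histories on $[0,5]$. By Theorem 2.3, $\mathrm{poly}(1/\gamma)$ loci suffice once $\ell$ is a large multiple of $\gamma^{-2}\log(1/\gamma)$. If instead $\ell=\gamma^{-2}/\log^5(1/\gamma)$, part (b) applies with $k$ a small multiple of $\log^{5/4}(1/\gamma)$. It shows that superpolynomially many loci are needed.

## 3 Indistinguishability and Recovery in a Simple Example

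Take $k\ge2$ subpopulations with equal sampling weights and rates $\lambda_i=1/2+i\Delta$, where $\Delta=1/(4k)$.

**Without merges.** Let $Q(x)=\prod_i(x-\lambda_i)$. Let $v$ be the value of smallest modulus that $Q$ takes at the $2k$ points $\lambda_i\pm\Delta/3$. Then $Q-v$ has a root $\lambda_i'$ in each interval $[\lambda_i-\Delta/3,\lambda_i+\Delta/3]$, and one of these roots is an endpoint. By Newton's identities, the $\lambda_i$ and the $\lambda_i'$ have equal power sums up to order $k-1$.

For any measurable set $S$, the function $\lambda\mapsto\int_S\lambda e^{-\lambda t}dt$ is analytic and bounded by $9$ on the disc $|\lambda-5/8|\le1/2$. All the rates lie within $1/6$ of its center. Taylor expansion shows that the two laws of $T$ are within total variation distance $O(3^{-k})$. Learning the rates to within $\Delta/8$ therefore takes $\Omega(3^k)$ samples.

**With merges.** Now let the same subpopulations merge along any binary tree, at times $1/k,\dots,(k-1)/k$. Give the ancestors the rates $1/2+i\Delta$ for $k<i<2k$. This history is $(3,1/k,\Delta,1/(2ek^2))$-regular on $[0,1]$.

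Hence $O(k^{25}\log k)$ samples recover the tree and all the rates to within $\Delta/8$. Mutation counts at loci of scaled length $O(k^2\log k)$ are enough.

## Appendix A: Analysis of the Reconstruction Algorithm

### A.1 Stability of sparse signed measures

**Lemma A.1.** *Let $\nu,\nu'$ be signed measures on $[0,1]$, each consisting of at most $r$ atoms, possibly none. Suppose that the atoms of each are $D$-separated, where $D\le1$, and have weights of modulus at least $q>0$. Let $0<\theta\le1/(8r)$.*

*If their moments of orders $0,\dots,2r-1$ differ by at most $\theta q(D/4)^{2r-1}$, then the atoms of $\nu$ can be paired bijectively with those of $\nu'$. Paired atoms are within $\theta D/2$ of each other, and their weights satisfy $|c/c'-1|\le4r\theta$. In particular, they have the same sign.*

*Proof.* Let $\lambda$ be an atom of $\nu$, with weight $c$. If $\nu'\ne0$, let $\lambda'$ be a nearest atom of $\nu'$, with weight $c'$. Every other atom $y$ of either measure satisfies $|y-\lambda|\ge D/2$. Take the product over these other atoms,
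$$Q(x)=\prod_y\frac{x-y}{\lambda-y}.$$
It has degree at most $2r-2$, and the moduli of its coefficients sum to at most $(4/D)^{2r-2}$. Thus $|\int Q\,d(\nu-\nu')|\le\theta q$. If $\nu'=0$, this contradicts $|c|\ge q$.

Integrating $(x-\lambda')Q(x)$ gives $|c|\,|\lambda-\lambda'|\le\theta qD/2$. So $|\lambda-\lambda'|\le\theta D/2$, and symmetry and separation give the bijection.

Each factor of $Q(\lambda')$ now lies in $[1-\theta,1+\theta]$, so $|Q(\lambda')-1|\le(4r-4)\theta$. Also $|c-c'Q(\lambda')|\le\theta q\le\theta|c'|$. Together these bound $|c/c'-1|$. ∎

Call a signed measure *admissible* if it consists of at most $r$ atoms in $[0,1]$, which are $\Delta/4$-separated and have weights of modulus in $[p/8,7]$. Put
$$\xi=\frac{\varepsilon p}{192\,r}\left(\frac{\Delta}{16}\right)^{2r-1}.$$
Lemma A.1, with $\theta=\varepsilon/(8r)$, applies to any two admissible measures whose first $2r$ moments differ by at most $3\xi$. Their atoms then agree in sign, and agree in position to within $\varepsilon\Delta/64$.

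### A.2 Estimating the jumps

Set $h=\gamma/40$ and $\eta=\zeta/C^d$, so that $\gamma^d/d!\le\eta\le1$. The *core* of period $j$ is $[s_j+h,s_{j+1}-h]$.

To cover both kinds of data, we consider an observed variable $Y$ with density $f\le1$ on $[0,\infty)$ and possibly an atom at infinity. We assume that each subpopulation is assigned a nonnegative exponential $w_e$ with rate in $(0,1]$. The resulting $g_j$ and $\nu_{j,t}$ must satisfy:

- **(P1)** $|f-g_j|\le\eta$ on the core of period $j$.
- **(P2)** $g_j\le6$ at all points of $[a,b]$ within distance $1$ of period $j$.
- **(P3)** If $t$ is within $\gamma$ of event $j$, the atoms of $\nu_{j,t}$ are $\Delta/2$-separated and have weights of modulus in $[p/6,6]$.

These hold for $Y=T$. Indeed, $f=g_j\le1$ on period $j$, and an amplitude changes by a factor of at most $e$ in unit time.

We need one-sided kernels. Let $L_i(v)=P_i(2v-7)$, where $P_i$ is the Legendre polynomial. For $n<2r$, define
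$$\psi_n(v)=\mathbf 1_{[3,4]}(v)\sum_{i<d}(2i+1)L_i^{(n)}(0)L_i(v).$$
By orthogonality, $\int\psi_nQ=Q^{(n)}(0)$ for every polynomial $Q$ of degree less than $d$.

We have $|P_i|\le1$ on $[-1,1]$, and Laplace's integral gives $|P_i(z)|\le(2|z|+1)^i$ for complex $z$. Cauchy's estimate on $|v|=1$ then yields $|L_i^{(n)}(0)|\le n!\,19^i$. Therefore
$$|\psi_n|\le K:=(2r)!\,d^2\,19^d.$$

Let the *grid* consist of the multiples of $h$ in $[a+\gamma/2,b-\gamma/2]$. For $t$ in the grid, $u\in\{h,2h\}$ and $n<2r$, put
$$\widehat M_n(t,u)=\frac1{Nu^{n+1}}\sum_{i=1}^N\left[(-1)^n\psi_n\!\left(\frac{Y_i-t}u\right)-\psi_n\!\left(\frac{t-Y_i}u\right)\right].$$

**Lemma A.2.** *If $C=C(r)$ is large enough, then with probability at least $1-\delta$ the following holds for all $t,u,n$. Whenever $[t-4u,t-3u]$ lies in the core of period $i$ and $[t+3u,t+4u]$ lies in the core of period $j$,*
$$\left|\widehat M_n(t,u)-(-1)^n(g_j-g_i)^{(n)}(t)\right|\le\xi.$$

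*Proof.* We have
$$\mathbb E\,u^n\widehat M_n(t,u)=\int_3^4\psi_n(v)\big[(-1)^nf(t+uv)-f(t-uv)\big]\,dv.$$
Replace the two occurrences of $f$ by the Taylor polynomials of degree $d-1$ of $g_j$ and $g_i$ at $t$. The integral becomes exactly $(-u)^n(g_j-g_i)^{(n)}(t)$.

The coefficients of $g_j$ are nonnegative and its rates are at most $1$. Hence $|g_j^{(d)}|\le g_j$, however many terms it has. By (P1) and (P2), each replacement has pointwise error at most $\eta+6\gamma^d/d!\le7\eta$. The bias of $u^n\widehat M_n$ is thus at most $14K\eta$.

Next, $u^n\widehat M_n$ is an average of independent variables bounded by $K/u$, with second moment at most $2K^2/u$. By Bernstein's inequality, it deviates from its mean by more than $K\eta$ with probability at most $2\exp(-Nh\eta^2/6)$. There are $O(rb/\gamma)$ triples $(t,u,n)$, and $N\gamma\eta^2\ge C^d\log(b/\gamma\delta)$. For large $C$, a union bound excludes all such deviations with probability at least $1-\delta$.

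On that event, the error in $\widehat M_n$ is at most
$$\frac{15K\eta}{h^{2r-1}}=\frac{15K\,40^{2r-1}}{C^d}\,\varepsilon p\Delta^{2r-1}\le\xi.\qquad∎$$

### A.3 Proof of Theorem 2.1

The algorithm has four steps.

1. **Detect.** Flag each grid point $t$ with $\max_{n<2r}|\widehat M_n(t,h)|>\xi$.
2. **Group.** Divide the flagged points into groups at gaps longer than $\gamma/2$. Report one point from each group as an event time.
3. **Fit.** For each reported $t$, find an admissible measure whose moments are within $2\xi$ of $\widehat M_n(t,2h)$ for all $n<2r$. Report its positive atoms as beginning subpopulations and its negative atoms as ending ones.
4. **Link.** Go through the events in order, keeping a list of reported subpopulations that have begun but not ended. Identify each ending subpopulation with the member of the list whose estimated rate is within $\Delta/2$ of its own. If there is none, declare it alive at time $a$.

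Assume the conclusion of Lemma A.2.

If $t$ is at least $5h$ from every event, both intervals for $u=h$ lie in the same core. So $t$ is not flagged. If $|t-s_j|\le h$, they lie in the cores of periods $j-1$ and $j$. Comparing $\nu_{j,t}$ with the zero measure in Lemma A.1 shows that one of its first $2r$ moments exceeds $3\xi$ in modulus. By (1), $t$ is flagged.

Each event therefore produces exactly one group, and its reported time satisfies $|t-s_j|<5h=\gamma/8$.

At this $t$, the intervals for $u=2h$ lie in the cores of periods $j-1$ and $j$. Thus the moments of $\nu_{j,t}$ are within $\xi$ of the estimates. Round its atoms and weights down to multiples of $\xi/(15r^2)$. By (P3) the result is admissible, and each moment changes by at most $\xi$. So Step 3 can be done by searching $O(r^2/\xi)^{2r}$ candidates.

Any solution has moments within $3\xi$ of those of $\nu_{j,t}$. By Lemma A.1 it has the correct number of atoms, with the correct signs, and its rates are accurate to $\varepsilon\Delta/64$.

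Finally, two estimates of the same rate differ by at most $\Delta/4$. Estimates for distinct subpopulations alive at the same time differ by at least $3\Delta/4$. Hence Step 4 is correct. ∎

## Appendix B: Proof of Theorem 2.3

Given $X$, draw $Y$ from the Gamma distribution with shape $X+1$ and rate $\ell$. Set $Y=\infty$ if $X=\infty$. Write $\mathrm{Poi}_n(z)=e^{-z}z^n/n!$. The density of $Y$ given $T=t$ is
$$\Gamma(t,y)=\ell\sum_{n\ge0}\mathrm{Poi}_n(\ell t)\,\mathrm{Poi}_n(\ell y).$$
This kernel is symmetric. If $Z_y$ has density $\Gamma(\cdot,y)$, then $Y$ has density $\tilde f(y)=\mathbb Ef(Z_y)\le1$. Summing the series gives
$$\mathbb Ee^{\theta Z_y}=\frac{\ell}{\ell-\theta}\exp\!\left(\frac{\ell\theta y}{\ell-\theta}\right)\qquad(\theta<\ell).\tag{2}$$

By (2), the function $\tilde w_e(y)=\mathbb Ew_e(Z_y)$ is again an exponential. Its rate is $\tilde\lambda_e=\ell\lambda_e/(\ell+\lambda_e)$. Since $\ell\ge4b$, this change of rates shrinks distances by a factor of at most $2$. Moreover, on $[0,b]$,
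$$\frac{\tilde w_e(y)}{w_e(y)}=\frac{\ell}{\ell+\lambda_e}\exp\!\left(\frac{y\lambda_e^2}{\ell+\lambda_e}\right)\in[1/2,2].$$
As $2e<6$, properties (P2) and (P3) hold for the $\tilde w_e$ and their sums $\tilde g_j$.

For (P1), let $y$ be in the core of period $j$. The values $f(t)$ and $g_j(t)$ agree when $|t-y|<h$, and both always lie in $[0,e^{|t-y|}]$. Take $\theta=\ell h/(4b)$, which lies in $[1,\ell/2]$. By (2), $\mathbb Ee^{\pm\theta(Z_y-y)}\le2e^{2b\theta^2/\ell}$. Hence
$$|\tilde f(y)-\tilde g_j(y)|\le e^{(1-\theta)h}\,\mathbb Ee^{\theta|Z_y-y|}\le4e^h\exp\!\left(-\frac{\ell h^2}{8b}\right)\le\eta,$$
by the assumption on $\ell$.

Steps 1–3 applied to $Y$ therefore recover the events and the rates $\tilde\lambda_e$. Before Step 4, apply the inverse map $x\mapsto\ell x/(\ell-x)$. It is $2$-Lipschitz on $[0,1]$, so the errors in the rates stay below $\varepsilon\Delta/8$. ∎

## Appendix C: Information-Theoretic Lower Bounds

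### C.1 Cancellation at Chebyshev nodes

Both constructions use shifted copies of a small history that comes in two types. We choose the types so that smooth contributions cancel. For $m\ge1$ and $1\le j\le2m$, put
$$x_j=\cos\frac{(2j-1)\pi}{4m},\qquad\sigma_j=\sqrt2\cos\frac{(2j-1)\pi}{4}\in\{\pm1\}.$$

**Lemma C.1.** *The $x_j$ are $m^{-2}$-separated. For smooth $F$,*
$$\Big|\sum_j\sigma_jF(x_j)\Big|\le\frac{2m}{m!}\sup_{[-1,1]}|F^{(m)}|.$$
*If $F$ is analytic and bounded by $B$ on $|x|\le R$, where $R\ge2$, the same sum has modulus at most $4mBR^{-m}$.*

*Proof.* We have $x_j-x_{j+1}=2\sin(j\pi/2m)\sin(\pi/4m)\ge m^{-2}$.

The number $\sigma_j/\sqrt2$ is the value at $x_j$ of the Chebyshev polynomial of degree $m$. Gauss–Chebyshev quadrature at the $x_j$ is exact in degrees below $4m$. By orthogonality, $\sum_j\sigma_jQ(x_j)=0$ whenever $\deg Q<m$. Subtract from $F$ its Taylor polynomial of degree $m-1$ at $0$. Lagrange's remainder gives the first bound, and Cauchy's estimates give the second. ∎

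### C.2 Two merges with nearly equal jumps

We construct two merges whose jumps agree through the derivative of order $2r-2$. The amplitudes cannot be chosen freely, because the children determine the probability that both lineages enter the parent.

Let $\tau>0$ be small, and let $(y,z)$ be near $(0,\tau^2)$. Write $u_1<\dots<u_{2r}$ for the points
$$y\pm z,\qquad\pm\tau,\qquad\pm1,\dots,\pm(r-2).$$
Thus $u_r=y-z$ and $u_{r+1}=y+z$. Put $\omega_i=\prod_{j\ne i}|u_i-u_j|^{-1}$. The divided-difference identity gives
$$\sum_i(-1)^i\omega_iu_i^n=0\qquad(0\le n\le2r-2).\tag{3}$$

Divide the indices into two merges, each with $r-1$ children.

- Type $+$ has parent $o_+=r$ and children $L_+=\{i\ne r+1:i\equiv r+1\bmod2\}$.
- Type $-$ has parent $o_-=r+1$ and children $L_-=\{i\ne r:i\equiv r\bmod2\}$.

Given parameters $s,\lambda,\kappa$ and a scale $P>0$, give subpopulation $i$ the rate $\rho_i=\lambda+\kappa u_i$, and set $q_i=\omega_i/\rho_i$. The children live from time $0$ until they merge at time $s$. Child $i$ has sampling weight $(Pq_ie^{\rho_is})^{1/2}$, so its amplitude is $P\omega_ie^{-\rho_i(t-s)}$.

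An uncoalesced pair enters the parent either from one child or from two different children. The parent's amplitude is therefore given by the same formula exactly when
$$q_{o_\pm}-\sum_{i\in L_\pm}q_i=\sum_{\substack{i,j\in L_\pm\\i\ne j}}\sqrt{q_iq_j}\;e^{(\rho_i+\rho_j)s/2}.\tag{4}$$

**Lemma C.2.** *For each $r\ge3$, there are $\tau>0$ and $s_*\ge2$ such that the two equations (4) have a common smooth solution $(y,z)$, as a function of $(s,\lambda,\kappa)$ near $(s_*,1/2,0)$.*

*Proof.* By (3) with $n=0$, the quantity $W=\omega_{o_\pm}-\sum_{i\in L_\pm}\omega_i$ is the same for both signs. Put
$$Z_\pm=\sum_{\substack{i,j\in L_\pm\\i\ne j}}\sqrt{\omega_i\omega_j},\qquad\Phi_\pm=\log(W/Z_\pm).$$
At $\kappa=0$, the equations read $\Phi_+=\Phi_-=\lambda s$. Reflecting the nodes shows that $W$ is even in $y$ and that $\Phi_-(y,z)=\Phi_+(-y,z)$.

Evaluate at $(y,z)=(0,\tau^2)$ and let $\tau\to0$. The two parents have weights $\omega_i$ of order $\tau^{-4}$. The nodes $\pm\tau$ have weights of order $\tau^{-3}$, and the others have weights of order $1$. The set $L_+$ contains the node $-\tau$ and at least one outer node, but not the node $\tau$. So $W\asymp\tau^{-4}$ and $Z_+\asymp\tau^{-3/2}$, and $\Phi_+\to\infty$.

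The weight of a child at $u$ depends on $(y,z)$ only through the factor $((u-y)^2-z^2)^{-1}$. Its logarithmic derivative in $z$ is $O(1)$. Its logarithmic derivative in $y$ is asymptotic to $-2/\tau$ at $u=-\tau$, and is $O(1)$ at the outer nodes. For a parent, $\partial_z\log\omega_i=-\tau^{-2}+O(1)$. Since $\partial_yW=0$, we obtain
$$\partial_y\Phi_+\sim\tau^{-1},\qquad\partial_z\Phi_+\sim-\tau^{-2}.$$

By the reflection symmetry, the Jacobian determinant of $(\Phi_+,\Phi_-)$ is $2\,\partial_y\Phi_+\,\partial_z\Phi_+$. Fix $\tau$ so small that this is nonzero and $s_*:=2\Phi_+(0,\tau^2)\ge2$. The implicit function theorem, applied to the logarithms of (4), gives the solution. ∎

With this solution, let $J_\pm(t)$ be the amplitude of the parent minus the amplitudes of its children. By (3) and Taylor expansion, for bounded $|t-s|$,
$$J_+(t)-J_-(t)=(-1)^rPe^{-\lambda(t-s)}\sum_i(-1)^i\omega_ie^{-\kappa u_i(t-s)}=O\!\left(P|\kappa(t-s)|^{2r-1}\right).\tag{5}$$

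### C.3 Proof of Theorem 2.4

Constants in this proof depend only on $r$ and $A$. Put $m=\lceil4Ar\rceil$ and $b=s_*+2$. For $x\in[-1,1]$, use the merges of Section C.2 with
$$s(x)=s_*+m^2\gamma x,\qquad\kappa=C_1\Delta,\qquad\lambda(x)=\tfrac12+C_2m^2\Delta x,\qquad P=C_3p.$$

The history $H_\pm$ contains one merge for each $j\le2m$, with $x=x_j$ and type $\pm\sigma_j$. It also contains two subpopulations that take part in no event. The first has rate $1/4$ and sampling weight $1/2$. The second has rate $1/3$ and the remaining weight.

Choose $C_1$ so that the $2r$ rates at each $x$ are $\Delta$-separated. Choose $C_2$ so that rates at different $x_j$ are also $\Delta$-separated. Choose $C_3$ so that $P\omega_i\ge p$. For small $c$, Lemma C.2 applies, all $\rho_i$ lie in $[0.4,0.6]$, and the remaining weight is positive. Both histories are then regular. At each event their parents' rates differ by at least $\Delta$, so they have no common $1$-reconstruction.

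Let $B_\pm(t;x)$ be the sum of the children's amplitudes. A merge contributes $B_\pm+\mathbf 1_{t\ge s(x)}J_\pm$ to the density. The difference $f_+-f_-$ between the densities of the two histories is therefore the sum of three terms.

The first term is
$$\sum_j\sigma_j\big[B_+-B_-+\mathbf 1_{t\ge s_*}(J_+-J_-)\big](t;x_j).$$
For fixed $t$, the bracket is smooth in $x$. Its $m$th derivative is $O(\mu^m(1+t)^me^{-0.4t})$. By Lemma C.1, this term is $O(\mu^me^{-t/4})$.

The second term is
$$\sum_j\sigma_j\big(\mathbf 1_{t\ge s(x_j)}-\mathbf 1_{t\ge s_*}\big)(J_+-J_-)(t;x_j).$$
It vanishes unless $|t-s_*|\le m^2\gamma$. On that interval it is $O(p(\gamma\Delta)^{2r-1})$, by (5).

The third term comes from the subpopulation of rate $1/3$. Apply Lemma C.1 to the difference between the total sampling weights of the two types. It shows that this subpopulation's weights in $H_+$ and $H_-$ differ by $O(\mu^m)$. So this term is also $O(\mu^me^{-t/4})$.

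The subpopulation of rate $1/4$ ensures that $f_-\ge e^{-t/4}/16$. Hence
$$V:=\int_0^\infty\frac{(f_+-f_-)^2}{f_-}\,dt=O\!\left(p^2\gamma^{4r-1}\Delta^{4r-2}+\mu^{2m}\right).$$
The second summand is at most the first, because $2m\ge A(8r-1)$.

The same subpopulation ensures that $\Pr(T=\infty)\ge1/2$ in both histories. The two masses at infinity differ by $|\int(f_+-f_-)|\le\sqrt V$. Thus the $\chi^2$-divergence between the laws of $T$ is at most $3V$. By Pinsker's inequality, the total variation distance for $N$ samples is at most $\sqrt{3NV/2}$. This is at most $1/4$ when $c$ is small. ∎

### C.4 Proof of Theorem 2.5

Put $m=k/2$ and $D=3m^2\Delta$. Let $G=0$ in case (a) and $G=m^2\gamma$ in case (b). Write $s(x)=1+Gx$.

A branch with parameter $x$ and type $\beta\in\{\pm1\}$ changes size twice. Its rates are
$$\rho_1=0.2+Dx+\beta\Delta\quad\text{on }[0,s),\qquad\rho_2=0.4+Dx-\beta\Delta\quad\text{on }[s,2s),$$
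and $0.6+Dx$ afterwards.

The history $H_\pm$ has $k$ branches of equal sampling weight, with parameters $x_j$ and types $\pm\sigma_j$. In both histories, the branches merge along the same binary tree at times $3+i/k$, for $1\le i<k$. The $i$th ancestor has rate $0.8+i\Delta$.

The hypotheses give $D+\Delta\le1/20$ and $G\le1/80$. With Lemma C.1, this gives the stated separation of rates and times. Every amplitude at an event is at least $0.1\,k^{-2}e^{-4}\ge p$. The smallest rate ending at the first event differs by $2\Delta$ between the histories, so they have no common $1$-reconstruction.

A pair that starts in different branches has the same law of $T$ in both histories. A pair that starts in one branch survives to time $2s$ with probability $e^{-s(\rho_1+\rho_2)}$. Neither this probability nor the pair's later evolution depends on the type. So only coalescence before time $2s$ matters.

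For a pair in one branch, the density of $v=T/s$ on $[0,2]$ is
$$\phi_\beta(v;x)=\begin{cases}s\rho_1e^{-s\rho_1v},&0\le v<1,\\ s\rho_2e^{-s\rho_1-s\rho_2(v-1)},&1\le v\le2.\end{cases}$$
This is entire in $x$. It is bounded by an absolute constant when $|Dx|,|Gx|\le1/2$.

For any set $S$ of outcomes, its probabilities under $H_+$ and $H_-$ differ by $k^{-2}\sum_j\sigma_jF(x_j)$, where
$$F(x)=\int_0^2(\phi_+-\phi_-)(v;x)\,\Pr\big(S\mid T=s(x)v\big)\,dv.$$

In case (a), $s=1$ and the conditional probability is an indicator that does not depend on $x$. So $F$ is entire, and is bounded by an absolute constant on the disc of radius $R=1/(2D)$.

In case (b), the conditional probability is $\sum_{n\in S}\mathrm{Poi}_n(\ell sv)$. It is entire in $s$, with modulus at most $\exp(\ell v(|s|-\operatorname{Re}s))$. Take $R=1/(2(D+G\sqrt\ell))$. For $|x|\le R$ we have $\operatorname{Re}s\ge1/2$, and so
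$$|s|-\operatorname{Re}s\le\frac{(\operatorname{Im}s)^2}{2\operatorname{Re}s}\le G^2R^2\le\frac1{4\ell}.$$
Again $F$ is bounded by an absolute constant on the disc.

In both cases $R\ge2$. By Lemma C.1, the total variation distance for one sample is $O(R^{-m})$, and for $N$ samples it is $O(NR^{-m})$. Finally, $1/R\le2k^2\Delta$ in case (a), and $1/R\le2k^2(\Delta+\gamma\sqrt\ell)$ in case (b). ∎

## References

[1] D. Batenkov, G. Goldman and Y. Yomdin. Super-resolution of near-colliding point sources. *Information and Inference*, 2021. arXiv:1904.09186.

[2] D. Batenkov and Y. Yomdin. Algebraic Fourier reconstruction of piecewise smooth functions. *Mathematics of Computation*, 2012. arXiv:1005.1884.

[3] É. Gassiat and Z. Naulet. Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129, 2026.

[4] A. Goldenshluger, A. Tsybakov and A. Zeevi. Optimal change-point estimation from indirect observations. *Annals of Statistics*, 34(1):350–372, 2006.

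[5] P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 2018.

[6] J. E. Johndrow and J. A. Palacios. Exact limits of inference in coalescent models. *Theoretical Population Biology*, 2019. arXiv:1711.05724.

[7] J. Kim, E. Mossel, M. Z. Rácz and N. Ross. Can one hear the shape of a population history? *Theoretical Population Biology*, 100:26–38, 2015.

[8] Y. Kim, F. Koehler, A. Moitra, E. Mossel and G. Ramnarayan. How many subpopulations is too many? Exponential lower bounds for inferring population histories. arXiv:1811.03177, 2018.

[9] H. Li and R. Durbin. Inference of human population history from individual whole-genome sequences. *Nature*, 475:493–496, 2011.

[10] O. Mazet, W. Rodríguez, S. Grusea, S. Boitard and L. Chikhi. On the importance of being structured: instantaneous coalescence rates and human evolution—lessons for ancestral population size inference? *Heredity*, 2016.

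[11] E. Mossel and S. Roch. Incomplete lineage sorting: consistent phylogeny estimation from multiple loci. *IEEE/ACM Transactions on Computational Biology and Bioinformatics*, 2010. arXiv:0710.0262.

[12] E. Mossel and S. Roch. Distance-based species tree estimation under the coalescent: information-theoretic trade-off between number of loci and sequence length. *Annals of Applied Probability*, 2017. arXiv:1504.05289.

[13] H.-G. Müller. Change-points in nonparametric regression analysis. *Annals of Statistics*, 1992.

[14] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 2020.
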